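# Guarantees in POMDPs without Games: A Short Correctness Proof for G-POMCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed payoff optimization (GPO) in a partially-observable Markov decision process (POMDP) asks for high expected discounted payoff, subject to every outcome reaching a threshold $t$. Chatterjee, Novotný, Pérez, Raskin and Žikelić introduced this problem and the online algorithm G-POMCP. Their main theorem says that the algorithm meets every feasible threshold, however coarse its belief estimates are. Their proof translates the POMDP into a two-player discounted-sum game and then invokes the theory of such games. We give a direct proof that uses no outside result. It rests on one inequality, obtained by placing a single transition in front of a play. From the same inequality we recover the characterization of safe policies and the exponential-time computation of future values.

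## 1 Introduction

POMDPs model an agent that acts without knowing the state of its environment. Large POMDPs are commonly handled by sampling-based planners such as POMCP [SV10], which aim at a high expected discounted payoff. A sampler can miss a rare disaster, so on its own it promises nothing about a particular run.

Chatterjee et al. [CNP+17] obtain such a promise by restricting POMCP to certain *allowed* actions. The resulting algorithm, G-POMCP, earns at least $t$ on every run whenever $t$ does not exceed the best worst-case value [CNP+17, Theorem 2]. Two facts are involved: allowed actions lead to payoff at least $t$, and the algorithm never runs out of allowed actions.

The original argument builds a weighted game on sets of states and sets up a bijection between histories of the POMDP and paths of the game. It shows by induction that this bijection preserves consistency with policies, and hence worst-case values. It then imports two results about discounted-sum games: the optimality equations, and a characterization of the strategies that secure a threshold.

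We show that none of these steps is needed. Correctness uses only one direction of the optimality equations, which says that a policy cannot guarantee more than its first action permits. This can be checked on the plays of the POMDP itself. It requires no optimal policy, determinacy, fixed-point theorem or finite-horizon approximation.

Our contributions are the following.

1. We give a self-contained proof of the correctness of G-POMCP (Theorem 2), including the fact that an allowed action always exists. The whole proof is Appendix A.
2. We deduce from its two lemmas the characterization of safe policies (Proposition 1), the optimality equations (Proposition 2), and the exponential-time computation of future values (Theorem 1). These results are not used to prove Theorem 2.

Our propositions and theorems carry the numbers of their counterparts in [CNP+17].

**Related Works.** The algorithm and the notions of remaining payoff, future value and allowed action are due to [CNP+17]. That paper also notes that the soundness of allowed actions is an easy induction, and Lemma 1(a,b) is our version of that step. We know of no later proof of the theorem. The follow-up [CENR18] treats probabilistic guarantees. Dave et al. [DFVM23] derive optimality equations for worst-case discounted control in a more general partially-observed setting, using finite-horizon approximations and Banach's theorem. For discounted-sum games see [Sha53, ZP96, BMR14], and for the subset construction see [Rei84].

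Our ingredients are classical, and we claim only the shorter route. Winning by staying in positions that are not yet lost goes back to Gale and Stewart [GS53]. Lemma 2 is a worst-case form of the first-step argument of dynamic programming (see, e.g., [Put05]). For the consequences in Section 4 we borrow Tarski's fixed-point argument [Tar55], Shapley's contraction estimate [Sha53], and the rounding of value iteration, used for mean-payoff games in [ZP96].

## 2 Preliminaries

**Definition 1 (POMDPs).** A POMDP $P=(S,\mathcal A,\delta,r,\mathcal Z,\mathcal O,\lambda)$ has finite nonempty sets $S$, $\mathcal A$, $\mathcal Z$ of states, actions and observations. Its other components are transition probabilities $\delta(s'\mid s,a)$, rewards $r(s,a)\in\mathbb R$, an observation function $\mathcal O:S\to\mathcal Z$, and an initial distribution $\lambda$ on $S$.

As in [CNP+17], observations are deterministic. We fix a threshold $t\in\mathbb R$ and a discount factor $0<\gamma<1$; the algorithm divides by $\gamma$. We write $\epsilon$ for the empty word and put $B_\epsilon=\mathrm{Supp}(\lambda)$.

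**Plays & Histories.** A *play from* a nonempty set $B\subseteq S$ is a sequence $\rho=s_0a_0s_1a_1\ldots$ with $s_0\in B$ and $\delta(s_{i+1}\mid s_i,a_i)>0$ for all $i$. Its prefix $w_n=s_0a_0\ldots s_n$ is a *path*. The *history* of this path is $h_n=a_0\mathcal O(s_1)\ldots a_{n-1}\mathcal O(s_n)$, and has length $n$. The payoffs are
$$\mathsf{Disc}(\rho)=\sum_{i\ge0}\gamma^i r(s_i,a_i),\qquad \mathsf{Disc}(w_n)=\sum_{i<n}\gamma^i r(s_i,a_i).$$
When no set $B$ is mentioned, we mean $B=B_\epsilon$.

**Policies & Values.** A *policy* $\sigma$ assigns a distribution $\sigma(\cdot\mid h)$ on actions to each word $h\in(\mathcal A\mathcal Z)^*$. Its choices on words that never occur are irrelevant. Its *continuation* after $h$ is the policy $\sigma_h(\cdot\mid g)=\sigma(\cdot\mid hg)$. A play or history is *consistent* with $\sigma$ if $\sigma(a_n\mid h_n)>0$ for each of its actions $a_n$. The *worst-case value* and the *future value* are
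$$\mathit{wVal}(B,\sigma)=\inf\{\mathsf{Disc}(\rho):\rho\text{ is a play from }B\text{ consistent with }\sigma\},$$
$$\mathit{fVal}(B)=\sup_\sigma \mathit{wVal}(B,\sigma).$$
Both have absolute value at most $M=\max|r|/(1-\gamma)$. In [CNP+17] these values are attached to an initial belief. The definitions agree, because a belief enters the definition of a play only through its support.

**Belief Supports.** Let
$$\Delta(B,a,o)=\{s':\mathcal O(s')=o\text{ and }\delta(s'\mid s,a)>0\text{ for some }s\in B\}.$$
Call $o$ *possible* for $(B,a)$ if this set is nonempty. Put $B_{hao}=\Delta(B_h,a,o)$. For a history $h$, the set $B_h$ consists of the last states of the paths with history $h$, so it is the support of the exact belief. These sets are the *valid supports*, and they form a finite family $\mathcal V$. We write $r(B,a)=\min_{s\in B}r(s,a)$.

**Observable Rewards.** Rewards are *observable* if $r(s,a)=r(s',a)$ whenever $\mathcal O(s)=\mathcal O(s')$ or $s,s'\in B_\epsilon$. Then $r(s,a)=r(B,a)$ for all $s\in B\in\mathcal V$. This is the setting in which G-POMCP is specified. The clause about $B_\epsilon$ is used tacitly in [CNP+17, Lemma 2] and is explicit in [CENR18]. Appendix D shows that it is necessary.

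**Remaining Payoff.** For a history $h$ of length $n$, let
$$R_h=\gamma^{-n}\bigl(t-\min\{\mathsf{Disc}(w): w\text{ has history }h\}\bigr).$$
Thus $R_\epsilon=t$. A path with history $hao$ extends a path with history $h$ by a step of reward at least $r(B_h,a)$. Hence
$$R_{hao}\le\frac{R_h-r(B_h,a)}{\gamma}.\tag{1}$$
For observable rewards equality holds, because every reward along a path is determined by its history.

## 3 Safe Policies for the GPO Problem

**Allowed Actions.** For $\Psi:\mathcal V\to\mathbb R$, define
$$Q_\Psi(B,a)=r(B,a)+\gamma\min_{o\text{ possible}}\Psi(\Delta(B,a,o)),\qquad (T\Psi)(B)=\max_{a\in\mathcal A}Q_\Psi(B,a).$$
An action $a$ is *$\Psi$-allowed* after $h$ if $R_h\le Q_\Psi(B_h,a)$. This is condition (1) of [CNP+17]. When $\Psi=\mathit{fVal}$, we simply say *allowed*.

**Covered Histories.** Call $h$ *$\Psi$-covered* if $R_h\le\Psi(B_h)$. Intuitively, $R_h$ is a debt and $\Psi$ is a credit limit. Allowed actions keep the debt within the limit, and a bounded debt is eventually discounted to nothing.

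**Lemma 1.** *The following hold for every POMDP and every $\Psi:\mathcal V\to\mathbb R$.*

- *(a) If $a$ is $\Psi$-allowed after $h$, then every history $hao$ is $\Psi$-covered.*
- *(b) A play that uses only $\Psi$-allowed actions has payoff at least $t$.*
- *(c) If $\Psi\le T\Psi$, then some action is $\Psi$-allowed after each $\Psi$-covered history.*

**The First Step of a Policy.** It remains to see that $\mathit{fVal}$ satisfies the hypothesis of (c). The reason is that each state of $\Delta(B,a,o)$ has a predecessor in $B$, so each play from $\Delta(B,a,o)$ is the tail of a play from $B$.

**Lemma 2.** *Assume observable rewards. Let $B\in\mathcal V$, let $\sigma$ be a policy with $\sigma(a\mid\epsilon)>0$, and let $o$ be possible for $(B,a)$. Then*
$$\mathit{wVal}(B,\sigma)\le r(B,a)+\gamma\,\mathit{wVal}(\Delta(B,a,o),\sigma_{ao}).\tag{2}$$
*Consequently $\mathit{wVal}(B,\sigma)\le Q_{\mathit{fVal}}(B,a)$, and $\mathit{fVal}\le T\mathit{fVal}$.*

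**Characterization of Safe Policies.** A policy is *$\Psi$-safe* if, after every history consistent with it, it gives positive probability only to $\Psi$-allowed actions. The two lemmas also show that restricting to allowed actions excludes no policy that meets the threshold.

**Proposition 1.** *Every $\Psi$-safe policy $\sigma$ satisfies $\mathit{wVal}(B_\epsilon,\sigma)\ge t$. For observable rewards, $\mathit{wVal}(B_\epsilon,\sigma)\ge t$ holds if and only if $\sigma$ is $\mathit{fVal}$-safe.*

## 4 Obtaining the Future Values

This section concerns the offline phase, which tabulates $\mathit{fVal}$.

**Optimality Equations.** Lemma 2 gives one direction of the equations. The other direction follows from Lemma 1.

**Proposition 2.** *In every POMDP, $\Psi\le T\Psi$ implies $\Psi\le\mathit{fVal}$. For observable rewards, $\mathit{fVal}$ is the unique fixed point of $T$, and $\|T^i0-\mathit{fVal}\|_\infty\le\gamma^iM$ for all $i\ge0$.*

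**Exact Computation.** The argument in [CNP+17] takes value iteration to become stationary, which need not happen. With one state, reward $1$ and $\gamma=\frac12$, the iterates are $2-2^{1-i}$. A final rounding step repairs the argument.

**Theorem 1.** *Suppose that rewards are observable, and that the rewards and $\gamma$ are rationals given in binary. Then $\mathit{fVal}$ can be computed exactly on $\mathcal V$ in exponential time.*

**Stopping Early.** The constant function $\Psi_0=(\min r)/(1-\gamma)$ satisfies $\Psi_0\le T\Psi_0$. So does $\Psi_0=0$ when rewards are nonnegative. Since $T$ is monotone, each iterate $\Psi_i=T^i\Psi_0$ satisfies $\Psi_i\le T\Psi_i$. By Lemma 1, whenever $t\le\Psi_i(B_\epsilon)$, one can play $\Psi_i$-allowed actions forever and thereby earn at least $t$. This does not require observable rewards.

## 5 Correctness of G-POMCP

**The Algorithm.** G-POMCP stores the exact pair $(B_h,R_h)$ for the current history $h$. It updates the pair using $\Delta$ and the equality case of (1). In each step it runs simulations from an approximate belief and uses them to choose one of the allowed actions. We need no information about how this choice is made.

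**Theorem 2 (Main theorem).** *Let $P$ have observable rewards and let $t\le\mathit{fVal}(\mathrm{Supp}(\lambda))$. Then G-POMCP has an allowed action at every history that it reaches, and every play $\rho$ that it produces satisfies $\mathsf{Disc}(\rho)\ge t$. Both conclusions hold whatever belief approximations it uses.*

Observability is needed only for the existence of allowed actions. By Lemma 1(b), the payoff bound holds in every POMDP for every infinite play of allowed actions.

## 6 Discussion

The guarantee of G-POMCP comes down to the invariant $R_h\le\mathit{fVal}(B_h)$. Discounting makes the invariant sufficient, and inequality (2) shows that it can be maintained. The proof therefore applies to any planner confined to allowed actions. We have not revisited the statements of [CNP+17] on optimal expected payoff and on hardness, which are separate from this guarantee.

# Technical Appendix

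## A Proof of the Main Theorem

**Proof of Lemma 1.** (a) By (1) and $R_h\le Q_\Psi(B_h,a)$, we have $R_{hao}\le(R_h-r(B_h,a))/\gamma\le\Psi(B_{hao})$.

(b) For $n\ge1$, the definition of $R_{h_n}$ and part (a) give
$$t-\mathsf{Disc}(w_n)\le\gamma^nR_{h_n}\le\gamma^n\max_{B\in\mathcal V}\Psi(B).$$
Let $n\to\infty$.

(c) We have $R_h\le\Psi(B_h)\le\max_aQ_\Psi(B_h,a)$, so a maximizing action is $\Psi$-allowed. ∎

**Proof of Lemma 2.** Let $\rho$ be a play from $\Delta(B,a,o)$ consistent with $\sigma_{ao}$. Its first state has observation $o$ and is an $a$-successor of some $s\in B$. So $sa\rho$ is a play from $B$, and it is consistent with $\sigma$. As rewards are observable,
$$\mathit{wVal}(B,\sigma)\le\mathsf{Disc}(sa\rho)=r(B,a)+\gamma\,\mathsf{Disc}(\rho).$$
Taking the infimum over $\rho$ gives (2).

Bound the last value in (2) by $\mathit{fVal}(\Delta(B,a,o))$ and minimize over $o$. This gives
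$$\mathit{wVal}(B,\sigma)\le Q_{\mathit{fVal}}(B,a)\le(T\mathit{fVal})(B).$$
Every policy $\sigma$ has some $a$ with $\sigma(a\mid\epsilon)>0$. We may therefore take the supremum over $\sigma$, which yields $\mathit{fVal}(B)\le(T\mathit{fVal})(B)$. ∎

**Proof of Theorem 2.** The empty history is $\mathit{fVal}$-covered, since $R_\epsilon=t\le\mathit{fVal}(B_\epsilon)$. By Lemma 1(a), so is every history reached by allowed actions. By Lemmas 2 and 1(c), each such history has an allowed action. By Lemma 1(b), the resulting play has payoff at least $t$. Belief approximations affect only which allowed action is chosen, and the argument covers every choice. ∎

## B Proof of Propositions 1 and 2

**Proof of Proposition 1.** The first claim is immediate from Lemma 1(b). For the converse, assume observable rewards and $\mathit{wVal}(B_\epsilon,\sigma)\ge t$. We show by induction that
$$R_h\le\mathit{wVal}(B_h,\sigma_h)$$
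for every history $h$ consistent with $\sigma$. The case $h=\epsilon$ is the assumption.

Suppose that the bound holds for $h$, and let $\sigma(a\mid h)>0$. Lemma 2, applied to $B_h$ and $\sigma_h$, gives $R_h\le Q_{\mathit{fVal}}(B_h,a)$, so $a$ is allowed. For each possible $o$, (1) and (2) give
$$R_{hao}\le\frac{\mathit{wVal}(B_h,\sigma_h)-r(B_h,a)}{\gamma}\le\mathit{wVal}(B_{hao},\sigma_{hao}).$$
This completes the induction and shows that $\sigma$ is $\mathit{fVal}$-safe. ∎

**Proof of Proposition 2.** Let $\Psi\le T\Psi$ and $B\in\mathcal V$. Start the POMDP from a distribution with support $B$, which creates no new valid supports, and take $t=\Psi(B)$. Then $\epsilon$ is $\Psi$-covered. By Lemma 1, some policy plays $\Psi$-allowed actions forever and guarantees $t$. Hence $\Psi(B)\le\mathit{fVal}(B)$.

Now assume observable rewards. Lemma 2 gives $\mathit{fVal}\le T\mathit{fVal}$, so monotonicity gives $T\mathit{fVal}\le T(T\mathit{fVal})$. The first part, with $\Psi=T\mathit{fVal}$, yields $T\mathit{fVal}\le\mathit{fVal}$. Thus $\mathit{fVal}$ is a fixed point.

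Finally, $\|T\Psi-T\Psi'\|_\infty\le\gamma\|\Psi-\Psi'\|_\infty$, since maxima and minima are nonexpansive. This gives uniqueness. Together with $\|\mathit{fVal}\|_\infty\le M$, it also gives the error bound. ∎

## C Proof of Theorem 1

Scale the rewards to integers, which increases the input size only polynomially. Write $\gamma=p/q$ with integers $0<p<q$. Enumerate $\mathcal V$ by a graph search from $B_\epsilon$, and let $N=|\mathcal V|\le2^{|S|}$.

**A Common Denominator.** By Proposition 2, for each $B\in\mathcal V$ there are $B'\in\mathcal V$ and an integer $c_B$ with $\mathit{fVal}(B)=c_B+\gamma\,\mathit{fVal}(B')$. Iterating $B\mapsto B'$ leads, in fewer than $N$ steps, to a cycle of some length $\ell\le N$. Going once around this cycle shows that $(q^\ell-p^\ell)\,\mathit{fVal}(C)$ is an integer for each $C$ on it. Each step before the cycle contributes at most one further factor $q$ to the denominator. Hence $D\cdot\mathit{fVal}(B)$ is an integer for all $B\in\mathcal V$, where
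$$D=q^N\prod_{\ell=1}^N(q^\ell-p^\ell).$$

**Rounding.** Let $m\ge1$ be the least integer with $2^m>2DM$, and let $i=qm$. Since $\gamma^q\le(1-1/q)^q<\frac12$, Proposition 2 gives $\|T^i0-\mathit{fVal}\|_\infty<1/(2D)$. So $D\cdot\mathit{fVal}(B)$ is the integer nearest to $D\cdot(T^i0)(B)$.

**Running Time.** We have $\log D=O(N^2\log q)$ and $M\le q\max|r|$. Both $N$ and $q$ are at most exponential in the input size, and hence so is $i$. For $j\le i$, the entries of $T^j0$ lie in $[-M,M]$ and have denominators dividing $q^j$. The computation thus performs exponentially many arithmetic operations on numbers with exponentially many bits. ∎

## D On the Initial Support

The clause about $B_\epsilon$ in the definition of observable rewards cannot be dropped. Take $\gamma=\frac12$, one action $a$, and four states $u,v,x,z$ with distinct observations. Let the transitions be deterministic, with the rewards shown:
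$$u\xrightarrow{\,1\,}z,\qquad v\xrightarrow{\,0\,}x\xrightarrow{\,2\,}z,\qquad z\xrightarrow{\,0\,}z.$$
Let $B_\epsilon=\{u,v\}$. Both plays have payoff $1$, so $\mathit{fVal}(B_\epsilon)=1$. However,
$$Q_{\mathit{fVal}}(B_\epsilon,a)=0+\tfrac12\min\{0,2\}=0.$$
For the feasible threshold $t=1$, no action is allowed in the first step. Without the clause, both the existence claim in Theorem 2 and the converse in Proposition 1 would therefore be false.
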